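\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}
\newtheorem{const}{Coding Scheme}

\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{A G\'acs-K\"orner Dichotomy for Source Coding with Helpers in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a terminal which must recover a source $X$ over an acyclic network of noiseless links, aided by a helper who observes a correlated source $Y$. With direct links, the rate region was found by Ahlswede, K\"orner and Wyner. For general networks, only bounds have been available.

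We show that, for finite memoryless sources and vanishing error, the difficulty of this problem is determined by the G\'acs-K\"orner common information. If it equals $I(X;Y)$, the cut-set bound is tight on every network. For \emph{every} other source, each network coding problem with one sender and arbitrary demands reduces to the helper problem for that source with a \emph{single} terminal, and inclusion between rate regions is undecidable. When $X$ is a fair bit and $Y$ is $X$ erased with probability $1/2$, the feasibility of a network with rational capacities is itself undecidable. The dichotomy extends to any number of sources and terminals when each terminal asks for a subset of the sources, and to arbitrary functions of the sources when each function is requested by at least two terminals.
\end{abstract}

\begin{IEEEkeywords}
Network Coding, Common Information, Coded Side Information, Undecidability
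\end{IEEEkeywords}

\section{Introduction}

A network which delivers a file often contains related data that nobody has asked for, such as an older version on a mirror or the readings of a nearby sensor. A node holding such data can act as a helper. Without helpers, the limits of multicast are well understood: if all terminals want all sources, the cut-set bound is tight \cite{ACLY,SongYeung,Ho,Han}. It remains tight when side information is located at the terminals \cite{Bakshi}. The case of one helper is also solved if the source and the helper are joined to the terminal by direct links \cite{AK,Wyner}.

Much less is known when the helper is at an arbitrary node. Bakshi and Effros \cite{Bakshi} gave an achievable region. Cohen, Avestimehr and Effros \cite{CAE} gave inner and outer bounds which meet for some families of networks. Salamatian, Cohen and M\'edard \cite{SCM} then proposed to restrict the \emph{source} in place of the topology. Their codes use the G\'acs-K\"orner common part $K_{X,Y}$ \cite{GK}, apply to any network, and capture all of the correlation when $H(K_{X,Y})=I(X;Y)$. This raises the question of how far their approach can be taken. For which sources can the helper problem be solved on all networks? One might hope for a solution at least for binary sources, or when there is only one terminal.

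In this paper we show that the condition $H(K_{X,Y})=I(X;Y)$ is the exact boundary. For any fixed source which violates it, the helper problem with one terminal contains every single-sender network coding problem, and no algorithm can compare its rate regions.

\subsection{Main Contribution}

All results concern finite memoryless sources, acyclic networks and vanishing error probability. Table~\ref{tab} places them among the existing ones.

The main result, Theorem~\ref{thm:main}, treats any number of sources and terminals. It assumes that each demand either determines a nonconstant source or is shared by two terminals. It gives a condition on common parts which is necessary and sufficient for the cut-set bound to be tight on all networks. When the condition fails, it gives an exact reduction from network coding with one sender and arbitrary demands. The latter problem includes broadcast with a degraded message set. The positive half of the theorem is a short consequence of the multicast theorem and the idea of \cite{SCM}. Our contribution is the negative half.

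We then deduce that inclusion between rate regions is undecidable for every source on the negative side (Theorem~\ref{thm:undec}). In general, up to three capacities in the reduction are real numbers defined by an optimization. For a binary erasure helper we compute them, and obtain undecidability of feasibility with rational capacities (Theorem~\ref{thm:erasure}).

The closest hardness results concern independent messages. Chan and Grant encoded entropy vectors in networks whose terminals have different demands \cite{CGdual,CGmission}. Multiple unicast has been reduced to two-unicast \cite{Kamath}, to secure unicast \cite{Huang} and to sum-networks \cite{RaiDey}. Undecidability was proved for exact solvability and exact entropic representation in \cite{Li,KY}, and for limits of entropy vectors by Yashfe \cite{Yashfe}, whose theorem we use. Recently, Wydaeghe \cite{Wydaeghe} showed that a Gaussian relay network with one destination can have an uncomputable capacity. That construction uses noisy, interfering channels, which are absent here.

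From \cite{CGdual,CGmission,Kamath,Huang} we borrow the device of adding a one-time pad to a stream and removing it later. In those works it is enforced by terminals with conflicting demands or by an eavesdropper. The new step is to enforce it through the source alone. A terminal whose incoming capacity is exactly $H(X)$ can receive nothing but information about $X$. If $H(K_{X,Y})<I(X;Y)$, the helper can be forced to send a relay something which is \emph{not} a function of $X$. We minimize the rate of this stream over all block lengths. At the minimum, the network can neither shorten the stream nor extract a new function of $X$ from it. It must therefore be kept intact and kept away from the terminal, like a private message. This argument does not require a formula for the minimum, which is why it applies to every source.

\begin{table*}
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{|l|l|l|l|}
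\hline
Problem & Networks & Sources & Result \\ \hline
Multicast of all sources & all & all & cut-set bound is tight \cite{SongYeung,Ho,Han} \\ \hline
Side information at the terminals & all & all & cut-set bound is tight \cite{Bakshi} \\ \hline
One helper & direct links & all & single-letter region \cite{AK,Wyner} \\ \hline
One helper & all & all & bounds and achievable schemes \cite{Bakshi,CAE,SCM} \\ \hline
One helper & all & $H(K_{X,Y})=I(X;Y)$ & cut-set bound is tight (Section~\ref{sec:easy}, after \cite{SCM}) \\ \hline
One helper, one terminal & all & any one with $H(K_{X,Y})<I(X;Y)$ & inclusion of regions is undecidable (Section~\ref{sec:undec}) \\ \hline
\end{tabular}
\caption{Earlier results, and the one-helper case of the present ones.}\label{tab}
\end{table*}

\section{Background and Notations}

Logarithms are binary, $[l]=\{1,\ldots,l\}$, and $Y_J=(Y_i)_{i\in J}$. Two random variables are \emph{equivalent} if each is a function of the other. We write $X^n=(X(1),\ldots,X(n))$ for a block of \emph{i.i.d.} copies, and $X(<i)$, $X(>i)$ for its parts before and after time $i$.

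A \emph{task} consists of jointly distributed finite sources $Y_1,\ldots,Y_l$ and of \emph{demands} $X_1,\ldots,X_m$, which are nonconstant functions of $Y_{[l]}$. A \emph{network} $\G$ for the task is a finite directed acyclic multigraph with real capacities $C(e)>0$. It has distinct source nodes $s_1,\ldots,s_l$ without incoming edges, and terminals $t_1,\ldots,t_m$ without outgoing edges. Node $s_i$ observes $Y_i^n$, and each edge carries a deterministic function of what its tail knows. The network is \emph{feasible} if there are codes of all lengths $n$ in which each edge $e$ carries at most $nC(e)+o(n)$ bits, and each $t_j$ recovers $X_j^n$ with probability tending to one.

By a diagonal argument, it suffices to find codes with capacities $C(e)+\epsilon$ for every $\epsilon>0$. For each $\epsilon$ it also suffices to treat lengths divisible by a fixed integer, since a block can be completed with dummy symbols, fixed by averaging.

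Let $\rho(s_J;t)$ be the value of a minimum cut from $\{s_i:i\in J\}$ to $t$. By Fano's inequality, a feasible network satisfies the \emph{cut-set bound}
\begin{align}\label{eq:cut}
H(X_j|Y_{[l]\setminus J})\leq\rho(s_J;t_j),\quad J\subseteq[l],\ j\in[m].
\end{align}

Fix an integer $L\geq\log|\mathcal{Y}_1\times\cdots\times\mathcal{Y}_l|$. An edge of capacity $L$ is called \emph{wide} and is written $u\Rightarrow v$. A function of the source block takes at most $2^{nL}$ values, so we may always assume that a wide edge carries everything its tail knows.

We use two standard facts about a random hash of $U^N$ of rate $R$, where $(U^N,V^N)$ is \emph{i.i.d.} If $R>H(U|V)$, then $U^N$ can be recovered from the hash and $V^N$ with vanishing error \cite{SW}. If $R<H(U|V)$, then the hash is asymptotically uniform and independent of $V^N$ in total variation \cite{BBCM,YAG}. Both hold on average over the hash function.

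\textbf{Entropy rates:} We often consider finitely many random variables which depend on $n$ and have entropy $O(n)$, where $n$ runs through an infinite set. After passing to a subsequence,
\[
h(U)=\lim \tfrac1n H(U)
\]
exists for every tuple $U$ of these variables. We define $h(U|V)$ and the mutual information rate $\iota(U;V|W)$ in the same way. They satisfy all Shannon inequalities. Inside $h$ and $\iota$, a source symbol stands for its block, so that $h(X)=H(X)$. If a source block or message $U$ is recovered from $V$ with vanishing error, then $h(U|V)=0$.

\begin{lemma}\label{lem:pad}
If $h(Z|Q,V)=0$ and $h(Z|V)\geq h(Q)$, then $h(Q|Z,V)=0$.
\end{lemma}
\pf We have $h(Q|Z,V)=h(Q,Z|V)-h(Z|V)=h(Q|V)-h(Z|V)\leq0$. \qed

\smallskip
\textbf{G\'acs-K\"orner Common Information:} Join $x$ and $y$ by an edge whenever $p(x,y)>0$. The \emph{common part} $K_{X,Y}$ is the connected component of this bipartite graph which contains $(X,Y)$. It is a function of $X$ and a function of $Y$, and its entropy is the common information.

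We need a robust form of the theorem of G\'acs and K\"orner. Statements of this kind are known \cite{GK,MMRV}, and we include a proof. It uses the following observation. Let $\Phi$ and $\Psi\geq0$ be continuous on a compact set, with $\Phi\leq0$ wherever $\Psi=0$. Then for each $\eta>0$ there is $\kappa\geq0$ such that
\begin{align}\label{eq:compact}
\Phi\leq\eta+\kappa\Psi ,
\end{align}
because $\Psi$ is bounded away from zero on $\{\Phi\geq\eta\}$.

\begin{lemma}\label{lem:gk}
Let $K=K_{X,Y}$. For each $\eta>0$ there is $\kappa$ such that, for every $n$ and every finite random variable $M$,
\[
H(M|K^n)\leq n\eta+\kappa\big(H(M|X^n)+H(M|Y^n)\big).
\]
\end{lemma}
\pf For a distribution $q$ on the support of $p=p_{X,Y}$, put
\begin{align*}
\Phi(q)&=D(q_{X,Y|K}\|p_{X,Y|K}|q_K),\\
\Psi(q)&=D(q_{Y|X}\|p_{Y|X}|q_X)+D(q_{X|Y}\|p_{X|Y}|q_Y).
\end{align*}
If $\Psi(q)=0$, then $q(x,y)/p(x,y)=q(x)/p(x)=q(y)/p(y)$ on every edge. This ratio is then constant on each component, so $\Phi(q)=0$. Apply \eqref{eq:compact} to the law of $(X,Y)$ given any variable $U$, and average:
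\begin{align}\label{eq:single}
I(U;X,Y|K)\leq\eta+\kappa\big(I(U;Y|X)+I(U;X|Y)\big).
\end{align}
Use \eqref{eq:single} at time $i$ with $U_i=(M,X(<i),Y(<i),K(>i))$. By the chain rule, the left sides sum to $I(M;X^n,Y^n|K^n)$. Since the source is memoryless,
\begin{align}
\sum_i I(U_i;Y(i)|X(i))&\leq\sum_i I(M;Y(i)|X^n,Y(<i))\nonumber\\
&\leq H(M|X^n),\label{eq:tensor}
\end{align}
and the same holds with $X$ and $Y$ exchanged. Add $H(M|X^n,Y^n)\leq H(M|X^n)$, and increase $\kappa$ by one. \qed

\section{Common Information and the Cut-Set Bound}

\subsection{Fundamental Limits}

We first define the problems which will be embedded in our networks.

\begin{definition}
A \emph{broadcast problem} $\B$ consists of a finite directed acyclic multigraph with positive capacities, a sender $\sigma$, positive rates $r_1,\ldots,r_k$, and a finite set of \emph{requests} $d=(j_d,\tau_d)$. The request $d$ means that node $\tau_d$ wants message $j_d$. Each message is requested at least once. The problem is \emph{feasible} if there are codes of all lengths $n$, with independent uniform messages of $nr_j+o(n)$ bits at $\sigma$ and at most $nC(e)+o(n)$ bits on each edge, which meet all requests with probability tending to one.
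\end{definition}

\begin{definition}
A task is \emph{decomposable} if all demands are equivalent to one variable $X$, and the common parts $K_i=K_{X,Y_i}$ satisfy
\begin{align}\label{eq:dec}
I(X;Y_J)=H(K_J)\quad\text{for all }J\subseteq[l].
\end{align}
A demand is \emph{anchored} if some nonconstant source is a function of it, or if another terminal has an equivalent demand. A task is anchored if all its demands are.
\end{definition}

In particular, a task is anchored whenever each terminal asks for a subset of the sources.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix an anchored task.
\begin{itemize}
\item[(a)] If it is decomposable, a network is feasible if and only if it satisfies the cut-set bound \eqref{eq:cut}.
\item[(b)] Otherwise, for every broadcast problem $\B$ there is a network $\G_0[\B]$ for this task which satisfies \eqref{eq:cut}, and which is feasible if and only if $\B$ is feasible. It is built from a fixed network $\G_0$, a scaled copy of $\B$, and a number of further nodes and edges which is linear in the number of requests.
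\end{itemize}
\end{theorem}

In (b), the distribution of the sources and the number of terminals do not depend on $\B$. For the Ahlswede-K\"orner problem the sources are $X$ and $Y$, and every demand is $X$. The common parts are $X$ and $K_{X,Y}$, so \eqref{eq:dec} is a single equation.

\begin{corollary}\label{cor:one}
Consider one source $X$, one helper $Y$, and any fixed number $m\geq1$ of terminals. If $H(K_{X,Y})=I(X;Y)$, a network is feasible if and only if every terminal $t$ satisfies
\[
H(X|Y)\leq\rho(s_x;t),\qquad H(X)\leq\rho(s_x,s_y;t).
\]
If $H(K_{X,Y})<I(X;Y)$, the conclusion of Theorem~\ref{thm:main}(b) holds.
\end{corollary}

The second case includes every dependent pair with full support, for example a doubly symmetric binary source with crossover probability in $(0,\frac12)$. Theorem~\ref{thm:main}(b) also applies when two terminals both want the modulo-two sum of two independent fair bits.

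\begin{remark}\label{rem:anchor}
The anchoring assumption cannot simply be dropped. If only one terminal wants this sum, the task is not decomposable, yet the cut-set bound is tight \cite{AFKZ}.
\end{remark}

\subsection{The decomposable case}\label{sec:easy}

As in \cite{SCM}, each helper keeps only its common part.

\smallskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(a):} Taking $J=[l]$ in \eqref{eq:dec} shows that $X$ is equivalent to $K_{[l]}$. Therefore
\[
H(K_J|K_{[l]\setminus J})=H(X)-I(X;Y_{[l]\setminus J})=H(X|Y_{[l]\setminus J}).
\]
Thus \eqref{eq:cut} is the cut-set bound for multicasting the correlated sources $K_1,\ldots,K_l$, which is achievable \cite{SongYeung,Ho,Han}.

We recall the argument, in order to cover cuts of value zero. Use an independent random map to $\lceil n(C(e)+2\epsilon)\rceil$ bits on each edge. Each terminal $t$ looks for a strongly typical block of $K_{[l]}$ which is consistent with its input. At most $2^{n(H(K_J|K_{[l]\setminus J})+\epsilon)}$ candidates differ from the true block exactly in the components $J\neq\emptyset$, and there are none if this conditional entropy is zero. If it is positive, every cut from $s_J$ to $t$ contains an edge. A union bound over the set of nodes which distinguish the two blocks shows that $t$ confuses them with probability $O(2^{-n(\rho(s_J;t)+2\epsilon)})$. Hence the error vanishes. \qed

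\smallskip
The next two sections prove part (b).

\section{Embedding a Broadcast Problem}

\subsection{An entropy criterion}

The messages which reach the embedded copy of $\B$ will be independent only at the level of entropy rates. This is enough because $\B$ has one sender, as in the characterization of networks with co-located sources in \cite{CGregions}. We give a proof by the binning method of \cite{YAG}.

\begin{lemma}\label{lem:crit}
Suppose that, for infinitely many $n$, finite random variables $W_1,\ldots,W_k$ are placed at $\sigma$, and each edge $e$ of $\B$ carries a function of the input of its tail, of at most $nC(e)+o(n)$ bits. Let $T_d$ be the input of $\tau_d$. If
\[
h(W_j|W_{[k]\setminus\{j\}})\geq r_j\quad\text{and}\quad h(W_{j_d}|T_d)=0
\]
for all $j$ and $d$, then $\B$ is feasible.
\end{lemma}
\pf Fix a small $\epsilon>0$, and a length $n$ at which all the normalized conditions hold within $\epsilon$. Apply the edge functions to $N$ independent copies. Hash $W_j^N$ to a pair $(M_j,G_j)$ of $\lfloor Nn(r_j-4\epsilon)\rfloor$ and $\lfloor2Nn\epsilon\rfloor$ bits.

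As $N\to\infty$, the pair $(M_j,G_j)$ becomes uniform and independent of the other blocks $W_i^N$. Hence the whole tuple $(M,G)$ is within $o(1)$ of uniform in total variation. Moreover, $\tau_d$ recovers $W_{j_d}^N$, and so $M_{j_d}$, from $T_d^N$ and $G_{j_d}$ with vanishing error. Fix hash functions with both properties.

Now let $(M,G)$ be exactly uniform, and let $\sigma$ sample the blocks $W_j^N$ from their joint conditional law given $(M,G)$, arbitrarily if it is undefined. The error changes by $o(1)$. By averaging, we can fix $G$ and the sampling randomness. This gives deterministic codes of length $Nn$ with rates $r_j-4\epsilon$ and capacities $C(e)+\epsilon$. Round other lengths down to a multiple of $n$, and let $\epsilon\to0$. \qed

\subsection{The switch}

\begin{definition}
A \emph{host} is a feasible network $\G_0$ with internal nodes $u,y,v$, a terminal $t$, and the following edges: an edge $u\to t$ of rational capacity $a<L$, an edge $y\to v$ of rational capacity $\omega$, and a wide edge $u\Rightarrow v$. There must be no path from $v$ to $u$ or to $y$.
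\end{definition}

We replace the first two of these edges by a subnetwork, the \emph{switch}, in which their two streams have to share edges.

\begin{construction}[The network {$\G_0[\B]$}]\label{con:switch}
Scale the rates and capacities of $\B$ by a positive rational number so that $\sum_jr_j<\omega$ and $\sum_dr_{j_d}<a$. This does not affect the feasibility of $\B$. Delete $u\to t$ and $y\to v$, and add the following.
\begin{itemize}
\item An edge $u\to t$ of capacity $a-\sum_dr_{j_d}$, carrying $Z_0$, and an edge $y\to v$ of capacity $\omega-\sum_jr_j$, carrying $W_0$.
\item The graph of $\B$ and, for each message $j$, edges $y\to w_j\Rightarrow\sigma$. The edge $y\to w_j$ has capacity $r_j$ and carries $W_j$.
\item For each message $j$, with requests $d,\ldots,d'$ in some order, a path
\[
w_j\Rightarrow\alpha_d\to\beta_d\Rightarrow\cdots\Rightarrow\alpha_{d'}\to\beta_{d'}\Rightarrow v .
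\]
Each edge $\alpha_d\to\beta_d$ has capacity $r_j$ and carries $Q_d$.
\item For each request $d$, wide edges $u\Rightarrow\alpha_d$, $\beta_d\Rightarrow\gamma_d$ and $\tau_d\Rightarrow\gamma_d$, and an edge $\gamma_d\to t$ of capacity $r_{j_d}$, carrying $Z_d$.
\end{itemize}
\end{construction}

The result is acyclic. The nodes $\tau_d$ are now ordinary relays, and are not required to decode anything.

The network $\G_0[\B]$ satisfies \eqref{eq:cut} for every $\B$. Indeed, a cut containing $u\Rightarrow v$ has value at least $L$. Any other cut, restricted to the nodes of $\G_0$, is crossed by at most one of the two deleted edges. The switch supports a flow of value $a$ from $u$ to $t$, and separately a flow of value $\omega$ from $y$ to $v$. So the value of the cut is at least its value in the feasible network $\G_0$.

\begin{lemma}\label{lem:simulate}
If $\G_0$ is a host and $\B$ is feasible, then $\G_0[\B]$ is feasible.
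\end{lemma}
\pf Take codes of length $n$ for $\G_0$ and $\B$, and let $\ell_j=nr_j+o(n)$ be the message lengths of the latter. Pad the strings on the two deleted edges to at least $na$ and $n\omega$ bits. From the string on $y\to v$, cut disjoint pieces $W_j$ of length $\ell_j$. From the string on $u\to t$, cut disjoint pieces $A_d$ of length $\ell_{j_d}$. Send the remainders as $W_0$ and $Z_0$.

The sender $\sigma$ applies the code for $\B$ to the messages $W_j\oplus\theta_j$. For independent uniform $\theta_j$ these messages are independent and uniform, so some fixed choice of the $\theta_j$ gives vanishing error. Put $Q_d=W_{j_d}\oplus A_d$. This is possible because each $\alpha_d$ knows all the pads and can remove the previous one. Likewise $v$ recovers each $W_j$. Finally, $\gamma_d$ learns $W_{j_d}$ from $\tau_d$ and sends $Z_d=Q_d\oplus W_{j_d}=A_d$. Both deleted edges are thus simulated with vanishing error. \qed

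\smallskip
For the converse, consider any sequence of codes on $\G_0[\B]$ which respects the capacities up to $o(n)$ bits. Let $A$ be everything known at $u$, and let $W=(W_0,\ldots,W_k)$. Let $Z$ consist of $Z_0$ and all the $Z_d$. Let $P$ consist of $W_0$ and the last $Q_d$ on each path. Thus $Z$ and $P$ are the outputs of the switch at $t$ and at $v$. Both are functions of $(A,W)$.

\begin{lemma}\label{lem:switch}
If some sequence of codes on $\G_0[\B]$ satisfies
\begin{align}\label{eq:rigid}
h(Z)\geq a\quad\text{and}\quad h(P|A,Z)\geq\omega,
\end{align}
then $\B$ is feasible.
\end{lemma}
\pf We have
\[
\omega\leq h(P|A,Z)\leq h(W|A,Z)\leq h(W)\leq\sum_{j=0}^kh(W_j)\leq\omega .
\]
Equality holds throughout, so
\begin{align}\label{eq:indep}
\iota(W;A,Z)=0,\qquad h(W_j|W_{[k]\setminus\{j\}})=r_j\quad(j\in[k]).
\end{align}
Fix a request $d$ and put $j=j_d$. The components of $P$ have total capacity $\omega$, and $h(P|A)\geq\omega$. Hence the last message on path $j$ has entropy rate $r_j$ given $A$. It is a function of $(A,Q_d)$, so $h(Q_d|A)\geq r_j$. Since $Q_d$ is a function of $(A,W_j)$, Lemma~\ref{lem:pad} gives
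\begin{align}\label{eq:one}
h(W_j|A,Q_d)=0 .
\end{align}
The components of $Z$ have total capacity $a$, so $h(Z_d)=r_j$. The input $T_d$ of $\tau_d$ is a function of $W$, so \eqref{eq:indep} gives $h(Z_d|T_d)=r_j$. Since $Z_d$ is a function of $(Q_d,T_d)$, Lemma~\ref{lem:pad} gives
\begin{align}\label{eq:two}
h(Q_d|Z_d,T_d)=0 .
\end{align}
By \eqref{eq:one} and \eqref{eq:two}, $h(W_j|A,Z,T_d)=0$. Therefore
\[
h(W_j|T_d)=\iota(W_j;A,Z|T_d)\leq\iota(W;A,Z)=0,
\]
and Lemma~\ref{lem:crit} applies. \qed

\smallskip
Call a host \emph{rigid} if, for every $\B$, every sequence of codes on $\G_0[\B]$ with vanishing error satisfies \eqref{eq:rigid}. By Lemmas~\ref{lem:simulate} and~\ref{lem:switch}, Theorem~\ref{thm:main}(b) follows once we have a rigid host.

\section{Ahlswede-K\"orner Problem in a Network}\label{sec:host}

\subsection{The least that a helper must send}

Suppose first that all demands are equivalent to $X$, and that \eqref{eq:dec} fails for some set $J'$. Since $K_{J'}$ is a function both of $X$ and of $Y_{J'}$, the chain rule gives
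\begin{align*}
0&<I(X;Y_{J'})-H(K_{J'})=I(X;Y_{J'}|K_{J'})\\
&\leq\sum_{i\in J'}I(X;Y_i|K_i,Y_{J'\cap[i-1]}).
\end{align*}
So there are a source $Y=Y_i$, with common part $K=K_i$, and a tuple $S=Y_J$ of other sources such that
\begin{align}\label{eq:gap}
H(X|Y,S)<H(X|K,S).
\end{align}

Let $t=t_1$. We define variables $X_0$ and $\Lambda$ according to the way in which its demand is anchored.
\begin{itemize}
\item \emph{Source anchor.} Some nonconstant source $X_0$ is a function of $X$. Put $\Lambda=X_0$.
\item \emph{Terminal anchor.} Otherwise, a second terminal $t^\circ$ wants $X$. Put $X_0=X$ and $\Lambda=Y_{[l]}$.
\end{itemize}
In the setting of Corollary~\ref{cor:one}, $S$ is empty and $\Lambda=X_0=X$. The reader may keep this case in mind.

\begin{definition}\label{def:adm}
Fix rational numbers $0<a<H(X_0)$ and $b>0$. Consider a sequence of triples $(A,F,V)$, in which $A$ is a function of $\Lambda^n$, and $F,V$ are functions of $(A,Y^n)$. It is \emph{admissible} if
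\begin{gather}
h(A)\leq a,\qquad h(A,F|X)=0,\nonumber\\
h(X|A,F,V,S)\leq b.\label{eq:adm}
\end{gather}
Its \emph{cost} is $h(V|A,F,S)$. Let $w$ be the infimum of the cost over all admissible sequences.
\end{definition}

Here the helper hears a short message $A$. It may then send any function $F$ of $X$ that it is able to compute, free of charge, and pays only for the rest of its description.

\begin{lemma}\label{lem:positive}
One can choose $a$ and $b$ so that admissible sequences exist and $w>0$.
\end{lemma}
\pf Choose $b$ strictly between the two sides of \eqref{eq:gap}. Then $V=Y^n$, with $A$ and $F$ constant, is admissible. For any admissible sequence, $M=(A,F)$ satisfies $h(M|X)=0$ and $h(M|Y)\leq a$. By Lemma~\ref{lem:gk}, $h(M|K)\leq\eta+\kappa a$. Hence
\begin{align*}
h(V|M,S)&\geq h(X|M,S)-b\\
&\geq H(X|K,S)-h(M|K)-b\\
&\geq H(X|K,S)-b-\eta-\kappa a .
\end{align*}
This is positive if we choose first $\eta$, and then $a$, small enough. \qed

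\smallskip
From now on, $(a,b)$ is any pair for which admissible sequences exist and $w>0$.

\begin{lemma}\label{lem:attain}
Some admissible sequence has cost $w$ and $h(A)=a$.
\end{lemma}
\pf Take admissible sequences whose costs tend to $w$. From the $r$-th one, select a term whose normalized entropies are within $1/r$ of their limits, with lengths increasing in $r$. All normalized entropies are at most $L$, so a subsequence of the selected terms is admissible and has cost $w$.

Next, append to $A$ the shortest prefix of $X_0^n$, possibly empty, which makes its entropy at least $na$. Such a prefix exists because $a<H(X_0)$. Each symbol adds at most $L$ bits, so now $h(A)=a$. The sequence remains admissible, and its cost does not increase. \qed

\smallskip
Fix such a minimizing sequence $(A^*,F^*,V^*)$, and put
\[
f=h(F^*|A^*),\qquad c=h(X|A^*,F^*)=H(X)-a-f .
\]
We have $c>b$, since otherwise $V^*$ could be replaced by a constant and $w$ would be zero. If $f=0$, we replace $F^*$ by a constant, which changes none of these rates, and omit the node $n_F$ below.

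\subsection{A rigid host}

\begin{construction}[The host $\G_0$]\label{con:host}
Fix a rational $\omega$ with $0<\omega<w$. The internal nodes are $x,u,y,v,n_F,n_E$. The edges which are not wide are the following.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|c|c}
Edge & Capacity & Message\\ \hline
$x_0\to u$ & $a$ & $A$\\
$u\to t$ & $a$ & (replaced by the switch)\\
$y\to v$ & $\omega$ & (replaced by the switch)\\
$y\to v$ & $w-\omega$ & $W'$\\
$y\to n_F$ & $f$ & $F$\\
$x\to v$ & $b$ & $B$\\
$v\to n_E$ & $c$ & $E$
\end{tabular}
\end{center}
Here $x_0$ is the source node of $X_0$ for a source anchor, and $x_0=x$ for a terminal anchor. Wide edges lead
\begin{itemize}
\item to $x$ from all source nodes;
\item to $y$ from $u$ and from the source node of $Y$;
\item to $v$ from $u$, from $n_F$ and from the source nodes of $S$;
\item to $t$ from $n_F$ and $n_E$;
\item for a terminal anchor, to $t^\circ$ from $u$, $n_F$ and $n_E$;
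\item to every other terminal from $x$.
\end{itemize}
\end{construction}

The following scheme shows that $\G_0$ is feasible, and hence is a host. All rates are per source symbol.

\begin{const}[Decoding at the relay]
Fix $\epsilon>0$, and a term of the minimizing sequence whose normalized conditional entropies are within $\epsilon$ of their limits. Work with $N\to\infty$ independent copies of its block.
\begin{itemize}
\item Node $x_0$ compresses $A^*$ at rate $a+2\epsilon$, and $u$ forwards the result on all its edges.
\item Node $y$ computes $F^*$ and $V^*$. It sends a hash of $F^*$ of rate $f+2\epsilon$ to $n_F$, and a hash of $V^*$ of rate $w+2\epsilon$ over its two edges to $v$.
\item Node $x$ sends $v$ a hash of $X$ of rate $b+2\epsilon$.
\item Node $v$, which knows $A^*$ and $S$, decodes $F^*$, then $V^*$, then $X$. It sends a hash of $X$ of rate $c+2\epsilon$ to $n_E$.
\item Terminal $t$, and $t^\circ$ if present, decodes $A^*$, then $F^*$, then $X$.
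\end{itemize}
\end{const}
At each step the rate exceeds the entropy of the decoded variable given what the decoder already knows, so the error vanishes.

\begin{lemma}\label{lem:rigid}
The host of Construction~\ref{con:host} is rigid.
\end{lemma}
\pf Consider any sequence of codes on $\G_0[\B]$ with vanishing error. Terminal $t$ recovers $X$ from $(F,Z,E)$, so
\[
H(X)\leq h(F,Z,E)\leq f+a+c=H(X).
\]
It follows that
\begin{align}\label{eq:pure}
h(Z)=a,\qquad h(F,Z|X)=0 .
\end{align}
Also $h(A|X)=0$. For a source anchor this holds because $A$ is a function of $X_0^n$. For a terminal anchor it follows from the same count at $t^\circ$, which recovers $X$ from $(A,F,E)$.

We claim that
\[
\big(A,\ (F,Z),\ (P,W')\big)
\]
is an admissible sequence. The message $A$ is a function of $\Lambda^n$, and $h(A)\leq a$. The messages $F$, $W$ and $W'$ are sent by $y$, so they are functions of $(A,Y^n)$. Hence so are $Z$ and $P$. We have just shown that $h(A,F,Z|X)=0$. Finally, $E$ is a function of $(A,F,P,W',S^n,B)$, and $h(X|F,Z,E)=0$. Therefore
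\[
h(X|A,F,Z,P,W',S)\leq h(B)\leq b,
\]
which proves the claim. By the definition of $w$,
\[
w\leq h(P,W'|A,F,Z,S)\leq h(P|A,Z)+w-\omega .
\]
Together with \eqref{eq:pure}, this gives \eqref{eq:rigid}. \qed

\subsection{From one demand to several}\label{sec:several}

It remains to treat tasks with two inequivalent demands. Then some terminals $t,t'$ have demands $X,X'$ with $w:=H(X'|X)>0$. Define $X_0$, $x_0$ and $t^\circ$ from the anchor of $X$ as before, and note that $t^\circ\neq t'$. Choose rational numbers $0<a<H(X_0)$ and $0<\omega<w$, and put $f=H(X)-a$.

Use Construction~\ref{con:host} with the following changes. Node $y$ receives all sources, and $S$ is empty. The edge $x\to v$ and the node $n_E$ are deleted. The only edge into $t'$ is $v\Rightarrow t'$.

This network is feasible. Let $A$ describe a prefix of $X_0^n$ of entropy $na+O(1)$. Node $y$ sends a hash of $X^n$ of rate $f+\epsilon$ to $n_F$, and a hash of the block of $X'$ of rate $w+\epsilon$ to $v$. Then $t$, $t^\circ$ and $v$ decode $X$, and $v$ also decodes $X'$.

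It is also rigid. In $\G_0[\B]$, terminal $t$ recovers $X$ from $(F,Z)$, and $f+a=H(X)$. So \eqref{eq:pure} holds, and $h(A|X)=0$ as before. Terminal $t'$ recovers $X'$ from $(A,F,P,W')$. Hence
\[
w=h(X'|X)\leq h(P,W'|X)\leq h(P|A,Z)+w-\omega,
\]
where the last step uses $h(A,Z|X)=0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Undecidability}\label{sec:undec}

\subsection{Broadcast problems}

A function $g$ on the subsets of $[q]$ is \emph{almost entropic} if it is a limit of functions $J\mapsto H(V_J)$, with $V_1,\ldots,V_q$ finite random variables. These functions form a closed convex cone \cite{Yeung}. Yashfe \cite[Thm.~1]{Yashfe} proved that no algorithm decides, given $q$ and an integer-valued $g$, whether $g$ is almost entropic. Chan and Grant \cite{CGmission} encoded this property in networks with one sender. We give a version of their construction for our definition of feasibility.

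\begin{lemma}\label{lem:bc}
Feasibility of broadcast problems with integer rates and capacities is undecidable.
\end{lemma}
\pf We may assume that $g$ is a polymatroid, since this is necessary and can be checked. Deleting elements of rank zero, we may also assume that $g(i)>0$ for all $i$. Put $R=g([q])+1$.

The messages are $M_0$, of rate $R$, and $M_i$, of rate $g(i)$ for $i\in[q]$. For each message $M_j$, an edge whose capacity equals its rate leads from $\sigma$ to a node which requests $M_j$. The content of this edge and $M_j$ then have zero entropy rate given each other, so we identify them. Below, a node is given variables through edges whose capacity is the total message rate. A variable of a stated rate is the content of an edge of that capacity. For all $i$ and all nonempty $J\subseteq[q]$, we form
\begin{itemize}
\item $V_i$, of rate $g(i)$, and $D_J$, of rate $R-g(J)$, from $M_0$;
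\item $C_J$, of rate $g(J)$, from $V_J$;
\item $Q_i$, of rate $g(i)$, from $(M_i,V_i)$.
\end{itemize}
A node given $(V_J,D_J)$ requests $M_0$. A node given $(Q_i,M_i,D_{\{i\}})$ requests $M_0$. For $i\in J$, a node given $(Q_i,C_J)$ requests $M_i$.

Suppose that this problem is feasible. The first request gives $h(V_J)\geq g(J)$. The second gives $h(Q_i|M_i)\geq g(i)$, so $h(V_i|Q_i,M_i)=0$ by Lemma~\ref{lem:pad}. Since $h(M_i|C_J)=g(i)$, the third request and Lemma~\ref{lem:pad} give $h(Q_i|M_i,C_J)=0$. Thus $h(V_i|M_i,C_J)=0$. As $M_i$ is independent of $M_0$, we get $h(V_i|C_J)=0$ for all $i\in J$. Hence $h(V_J)=g(J)$, and $g$ is almost entropic.

Conversely, let $g$ be almost entropic. For $\epsilon>0$ and large $n$, there is a joint type of length $n$ whose entropies are within $\epsilon$ of $g$. Let $M_0$ consist of $\lfloor n(g([q])-2\epsilon)\rfloor$ bits which name an element of the type class, and $n$ further bits. Let $V_i$ and $C_J$ index the projections of this element in their marginal type classes. Let $D_J$ contain its index in the conditional type class given the projection on $J$, and the $n$ further bits. Put $Q_i=M_i\oplus V_i$, padding the shorter string. All requests are met, and the capacities are exceeded by at most $2\epsilon+o(1)$. Let $\epsilon\to0$. \qed

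\subsection{Rate regions}

The numbers $f$, $w-\omega$ and $c$ depend only on the task, but need not be rational. To obtain a decision problem which involves no real constants, we leave these capacities free.

\begin{definition}
A \emph{template} $\G$ is a network with an ordered list of at most three edges of unspecified capacity, all other capacities being rational. Its \emph{rate region} $\R(\G)$ is the set of positive capacity vectors for these edges which make it feasible.
\end{definition}

\begin{theorem}\label{thm:undec}
For every anchored task which is not decomposable, there is a template $\G_0$ such that no algorithm decides, given a template $\G$, whether $\R(\G_0)\subseteq\R(\G)$. For a decomposable task with rational probabilities, inclusion between the rate regions of two templates is decidable.
\end{theorem}
\pf Take the rigid host of Section~\ref{sec:host}, and leave unspecified those of the capacities $f$, $w-\omega$ and $c$ which occur in it. For a broadcast problem $\B$ with integer data, the template $\G_0[\B]$ is computable from $\B$. If $\B$ is feasible, Lemma~\ref{lem:simulate} applies at every point of $\R(\G_0)$, so $\R(\G_0)\subseteq\R(\G_0[\B])$. If $\B$ is not feasible, the original capacity vector lies in $\R(\G_0)$ but not in $\R(\G_0[\B])$. The first claim now follows from Lemma~\ref{lem:bc}.

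For a decomposable task, both regions are given by finitely many cut inequalities with integer coefficients. Fourier-Motzkin elimination reduces inclusion to finding the signs of rational combinations of logarithms of rational numbers. Each sign is found by comparing two integers. \qed

\begin{remark}
Fix a task as in the first claim, with rational probabilities. Suppose that an algorithm produced a single-letter description of each $\R(\G)$, with explicit bounds on the auxiliary alphabets and rational linear constraints on entropies and rates. Inclusion would then be a first-order sentence about the real exponential field. That theory is decidable if Schanuel's conjecture holds \cite{MW}. Under that conjecture, therefore, no such algorithm exists. Theorem~\ref{thm:undec} itself is unconditional.
\end{remark}

\subsection{The erasure helper}

For the following source, all the constants can be computed and are rational.

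\begin{theorem}\label{thm:erasure}
Let $X$ be a fair bit, and let $Y$ be the output of an erasure channel with input $X$ and erasure probability $\frac12$. No algorithm decides whether $X$ can be delivered to a single terminal, with helper $Y$, over a given network with rational capacities. This remains true for networks which satisfy the cut-set bound.
\end{theorem}
\pf Use Definition~\ref{def:adm} with $\Lambda=X$, empty $S$, and $a=b=\frac14$. Let $A^*$ be a hash of the first half of $X^n$, of $\frac n4+o(n)$ bits, from which this half can be decoded given $Y^n$. Let $F^*$ be the decoded estimate, and let $V^*$ be the second half of $Y^n$. This sequence is admissible. It has $h(A^*)=f=\frac14$, $c=\frac12$ and cost $\frac34$. We show that it is minimizing. All capacities of the host are then rational, and the theorem follows from Lemmas~\ref{lem:simulate}, \ref{lem:switch}, \ref{lem:rigid} and~\ref{lem:bc}.

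Let $(A,F,V)$ be admissible, and put $M=(A,F)$ and $Q=(F,V)$. We have
\[
\tfrac14\geq h(X|A,Q)\geq h(X|A,Y)\geq H(X|Y)-a=\tfrac14 .
\]
Hence
\begin{align}\label{eq:tight}
h(X|A,Q)=h(X|A,Y)=\tfrac14,\quad\iota(X;Y|A,Q)=0 .
\end{align}

\emph{Step 1: $h(X|M)\geq\frac12$.} For a law $q$ on the support of $p_{X,Y}$, put $\Phi=2H_q(X|Y)-H_q(X)$ and $\Psi=D(q_{Y|X}\|p_{Y|X}|q_X)$. If $\Psi=0$, then $\Phi=0$. Apply \eqref{eq:compact} to the law of $(X(i),Y(i))$ given $(M,X(<i))$, average, and sum over $i$. Bounding the last term by \eqref{eq:tensor}, we get
\[
2H(X^n|M,Y^n)-H(X^n|M)\leq n\eta+\kappa H(M|X^n).
\]
Since $h(M|X)=0$ and $\eta$ is arbitrary, $h(X|M)\geq2h(X|A,Y)=\frac12$.

\emph{Step 2: $h(Q|X)\geq\frac12$.} We use the auxiliary variable $U_i=(A,X(<i),Y(>i))$ from interactive source coding \cite{Kaspi}. Since $A$ is a function of $X^n$, we have $U_i\leftrightarrow X(i)\leftrightarrow Y(i)$. Moreover, $Q$ is a function of $(U_i,Y(i),Y(<i))$, and $Y(<i)$ is independent of $(X^n,Y(i),Y(>i))$ given $X(<i)$. Hence also $Q\leftrightarrow(U_i,Y(i))\leftrightarrow X(i)$.

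The law of $(X(i),Y(i))$ given $(U_i,Q)$ therefore has the following form. The output $Y$ has some law $\nu$ on its three values. If it is not erased, then $X=Y$. If it is erased, then $X$ is Bernoulli with parameter $\theta=\Pr(X(i)=1|U_i)$. On the compact set of all pairs $(\theta,\nu)$, put
\[
\Phi=H(Y|X)+H_b(\theta)-1,\qquad\Psi=I(X;Y),
\]
where $H_b$ is the binary entropy. If $\theta\in\{0,1\}$, then $\Phi\leq0$, because $Y$ takes at most two values given $X$. If $0<\theta<1$, the three conditional laws of $X$ are distinct. In that case $\Psi=0$ forces $\nu$ to be a point mass, and again $\Phi\leq0$. So \eqref{eq:compact} gives
\begin{multline*}
\sum_iH(Y(i)|X(i),U_i,Q)+\sum_iH(X(i)|U_i)\\
\leq n(1+\eta)+\kappa\sum_iI(X(i);Y(i)|U_i,Q).
\end{multline*}
We bound the three sums by the chain rule. The first is at least $H(Y^n|X^n,Q)=n-H(Q|X^n)$. The second equals $2\sum_iH(X(i)|U_i,Y(i))$, which is at least $2H(X^n|A,Y^n)$. The third is at most $I(X^n;Y^n|A,Q)$. By \eqref{eq:tight}, we obtain $1-h(Q|X)+\frac12\leq1+\eta$ for every $\eta>0$, as required.

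Finally, since $h(M|X)=0$, the two steps give
\begin{align*}
h(V|M)&=h(X|M)-h(X|M,V)+h(V|M,X)\\
&=h(X|M)-\tfrac14+h(Q|X)\geq\tfrac34 .
\end{align*}
Thus $w=\frac34$. \qed

\section{Final Remarks}

Common information was introduced into network coding in \cite{SCM} as a way to build simple codes. We have shown that it also classifies the helper problem, and more generally every anchored task. Either the common parts carry all the useful information and the cut-set bound is exact, or the task contains every broadcast problem. For a source of the second kind, a solution which allows rate regions to be compared must restrict the topology, as in \cite{CAE}. Restricting to one terminal is not enough.

Three questions remain open here. First, our undecidability results concern exact feasibility and exact inclusion, and do not rule out approximating the rate regions. Second, we have not classified tasks which are not anchored, where Remark~\ref{rem:anchor} shows that there are further tractable cases. Third, our model does not include side information which is private to a terminal, and we do not know the corresponding condition when such side information is combined with helpers.

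\end{document}
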